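# Choosing the points in Markov and covariance interpolation: global error bounds for the Steiglitz–McBride iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reduced model fitted to Markov and covariance data depends strongly on the interpolation points. Moving the points repeatedly to the mirrored poles of the latest least-squares interpolant gives the Steiglitz–McBride iteration, which also underlies vector fitting. The classical error bound for this iteration holds only at fixed points. Here the iterates themselves are bounded, for exact data with a flat frequency weight, any exponentially stable single-input system of degree greater than $n$, and any initial points. After $k\ge2$ steps, the model of degree at most $n$ has $H_\infty$ error within a factor $\exp(C\ell(\sqrt n+n/k))$ of the best possible. The number $\ell$ is logarithmic in $n$, in the time constant of the system and in the number of attainable digits. If the Hankel singular values are geometric up to polynomial factors, the factor is $\exp(O(\log^2n))$ after $O(\log^2n)$ steps. Convergence of the iteration is neither assumed nor claimed.

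## I. INTRODUCTION

Reduced models that reproduce both Markov parameters and covariances go back to Mullis and Roberts [1], and were developed into the theory of q-Markov COVERs [2], [3]. Enqvist [4] used input-to-state filters to move the interpolation points from the origin to arbitrary positions in the unit disc. His example shows that the quality of the model depends on the points, and he leaves open how they should be chosen.

A natural rule is to take the mirrored poles of the latest model as the next points. Applied to the least-squares interpolant of [1], this is the Steiglitz–McBride iteration [5]. In the frequency domain it is the Sanathanan–Koerner iteration [6], and in a partial fraction basis it is the pole relocation of vector fitting [7].

The convergence analysis of Stoica and Söderström [8] concerns systems that belong to the model class. For reduction to degree $n$, the closest earlier result is due to Regalia and Mboup [9]: with white input, the $H_2$ error at a fixed point is at most the Hankel singular value $\sigma_{n+1}$. Fixed points exist [10], and there is a multivariable version [11]. These results do not bound the models that the iteration produces unless it converges. Vector fitting can fail to converge [12]; see also the discussion in [13].

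Here we show that convergence is not needed. Assume exact data, a flat frequency weight, and an exponentially stable system $W$ of degree greater than $n$, with one input and any number of outputs. Then, from any initial points, the iterates satisfy
$$\sigma_{n+1}\le\|W-W_k\|_\infty\le\sigma_{n+1}\,e^{C\ell(\sqrt n+n/k)},\qquad k\ge2,$$
where $C$ is an absolute constant and $\ell$ is the logarithmic quantity in (2). For a fixed nonrational system, the iteration therefore delivers asymptotically as many correct digits as the best model of the same degree. A sharper bound holds when few singular values lie close to $\sigma_{n+1}$.

Computing the best model exactly is NP-hard [14]. Balanced truncation and Hankel norm approximation have explicit error bounds [15], but they use the Gramians of the full system. A step of the iteration uses only Markov and covariance data at $n+1$ points.

The proof shows that a step is an inexact gradient ascent for the log-determinant of the matrix formed from these data. Section II states the problem, and Section III derives the bounds, which are given in Theorems 8 and 9.

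## II. PROBLEM FORMULATION

We define the interpolant and the iteration, rewrite them with a Hankel operator, and then estimate a single step.

### A. The Markov and covariance interpolation problem

Let $W(z)=\sum_{j\ge0}w_jz^j$, with $w_j\in\mathbb C^m$, be exponentially stable:
$$\sum_{i>j}|w_i|\le M\rho^j\quad(j\ge0),\qquad 0<\rho<1.\tag{1}$$
It need not be rational. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of the Hankel matrix $[w_{i+j+1}]_{i,j\ge0}$. By (1), $\sigma_{j+1}\le M\rho^j$. Fix $n\ge1$, assume that $\sigma:=\sigma_{n+1}>0$, and put
$$\ell=\log\frac{3n+\log(M/\sigma)}{1-\rho}>1.\tag{2}$$
These assumptions hold throughout. The letters $C$ and $c$ denote positive absolute constants whose values may change. In particular, they do not depend on $m$.

Integrals over the unit circle use normalized arc length, and $\|\cdot\|$ is the $L_2$ norm. Projections onto spaces of scalar functions act componentwise. Write $\bar f(z)=\overline{f(\bar z)}$. Let $\mathcal P_n$ be the polynomials of degree at most $n$, and set $\alpha^\#(z)=z^n\alpha(1/z)$ for $\alpha\in\mathcal P_n$.

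Let $\mathcal S_n$ be the set of polynomials
$$a(z)=\prod_{j=1}^n(1-p_jz),\qquad|p_j|<1.$$
We call the $p_j$ the *nodes* of $a$. A stable model of degree at most $n$ is a quotient $b/a$ with $a\in\mathcal S_n$ and $b\in\mathcal P_n^m$. Its Hankel matrix has rank at most $n$, so $\|W-b/a\|_\infty\ge\sigma$.

Take a reachable input-to-state filter $G(z)=(I-zA)^{-1}B$, where $A$ has eigenvalues $0,p_1,\dots,p_n$. The entries of $G$ form a basis of the coinvariant subspace
$$\mathcal K_a=\mathcal P_n/a=H_2\ominus z\Theta_aH_2,\qquad\Theta_a=\bar a^\#/a.\tag{3}$$
The interpolation points are $0,\bar p_1,\dots,\bar p_n$. Consider the problem
$$(\mathfrak L_a)\qquad\min\Big\{\Big\|\frac{\alpha W-b}{a}\Big\|\ :\ \alpha\in\mathcal P_n,\ \alpha(0)=1,\ b\in\mathcal P_n^m\Big\}.$$
It involves $W$ only through the state covariances and state-Markov vectors of $G$; see Section V. Denote its solution by $(a_+,b_+)$ and its value by $\mu$, and let $W_+=b_+/a_+$. Given any $a_0\in\mathcal S_n$, the Steiglitz–McBride iteration is
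$$(a_k,b_k)\ \text{solves}\ (\mathfrak L_{a_{k-1}}),\qquad W_k=b_k/a_k.\tag{4}$$

### B. Hankel operators and interpolation

Let $Zv=(v-v(0))/z$ be the backward shift. The Hankel operator $\Gamma:H_2\to H_2^m$ of $W$ is $\Gamma f=\sum_jf_jZ^{j+1}W$. For $g\in H_\infty$,
$$\Gamma(gf)=g(Z)\Gamma f,\qquad\|\Gamma(gf)\|\le\|g\|_\infty\|\Gamma f\|.\tag{5}$$
For $\alpha\in\mathcal P_n$ we have $\alpha(z)/\bar a^\#(z)=(\alpha^\#/\bar a)(1/z)$. Hence (3) gives
$$\frac{\alpha W}{a}=P_{\mathcal K_a}\frac{\alpha W}{a}+z\Theta_a\,\Gamma(\alpha^\#/\bar a).\tag{6}$$
In particular,
$$J(a):=\min_{b\in\mathcal P_n^m}\|W-b/a\|=\|\Gamma\bar\Theta_a\|.$$

The operator $\Gamma$ is injective on $\mathcal P_n/\bar a$, since otherwise $\Gamma q=0$ for a nonzero $q\in\mathcal P_n$, and $\Gamma$ would have rank at most $n$. Define
$$U_a=\mathcal P_{n-1}/\bar a=H_2\ominus\bar\Theta_aH_2,\qquad V_a=\Gamma U_a.$$
By (6), $(\mathfrak L_a)$ has a unique solution. The monic polynomial $q_+=a_+^\#$ is determined by
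$$\varepsilon:=\Gamma(q_+/\bar a)\perp V_a,$$
and $\mu=\|\varepsilon\|>0$.

Let $T$ be the compression of $Z$ to the Krylov space $V_a$. It acts on numerators by $q\mapsto zq\bmod q_+$, so its eigenvalues $\lambda_1,\dots,\lambda_n$ are the zeros of $q_+$. Such projections also occur in SVD-Krylov methods [16]. The next lemma is the stability and matching property of [1], written for general points.

**Lemma 1.** *We have $a_+\in\mathcal S_n$, with nodes $\lambda_j$, and*
$$W-W_+=z\Theta_a\,\varepsilon\,a/a_+.\tag{7}$$
*If $\Gamma_+$ is the Hankel operator of $W_+$, then for all $q\in\mathcal P_n$*
$$\|\Gamma(q/\bar a)\|^2=\|\Gamma_+(q/\bar a)\|^2+\mu^2\|q/\bar a_+\|^2.\tag{8}$$

*Proof.* For $q=q_0\in\mathcal P_{n-1}$, define $c_j\in\mathbb C$ and $q_{j+1}\in\mathcal P_{n-1}$ by $zq_j=c_jq_++q_{j+1}$. Then $q/q_+=\sum_jc_jz^{-j-1}$ near infinity. The functions $v_j=\Gamma(q_j/\bar a)$ satisfy $Zv_j=c_j\varepsilon+v_{j+1}$, so
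$$\|v_j\|^2=|v_j(0)|^2+\mu^2|c_j|^2+\|v_{j+1}\|^2.$$
Thus $(c_j)$ is square summable. The choice $q=1$ shows that all $|\lambda_j|<1$. Now (7) follows from (6), and it implies $W-W_+\perp\mathcal K_a$.

Since $q_j\to0$ and $|q_+|=|\bar a_+|$ on the circle,
$$\|v_0\|^2=\sum_j|v_j(0)|^2+\mu^2\|q/\bar a_+\|^2.$$
Repeat the calculation for $W_+$, for which $\Gamma_+(q_+/\bar a)=0$ by (6). The values $v_j(0)=\langle W,z\bar q_j/a\rangle$ are unchanged, because $z\bar q_j/a\in\mathcal K_a$. Therefore $\sum_j|v_j(0)|^2=\|\Gamma_+(q/\bar a)\|^2$, which proves (8) on $\mathcal P_{n-1}$. Adding $tq_+$ to $q$ adds $\mu^2|t|^2$ to both sides. ∎

By (7), $W_+$ matches the Markov data. By (6)–(8),
$$\|fW\|^2=\|fW_+\|^2+\mu^2\|fa/a_+\|^2,\qquad f\in\mathcal K_a.\tag{9}$$
For $m=1$ this says that the state covariance is matched once a noise with spectral factor $\mu a/a_+$ is added to the output. In [4] the discrepancy is instead absorbed by the input variance.

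### C. Estimates for one step

The sum of the squared moduli of an orthonormal basis of $U_a$ does not depend on the basis. The Takenaka–Malmquist basis shows that on the circle it equals
$$\kappa_a(x)=\sum_{j=1}^n\frac{1-|p_j|^2}{|1-\bar p_jx|^2}.\tag{10}$$
Hence $|f(x)|^2\le\kappa_a(x)\|f\|^2$ for $f\in U_a$. Likewise, $\|f\|_\infty^2\le(1+\|\kappa_a\|_\infty)\|f\|^2$ for $f\in\mathcal K_a$.

Exponential stability enters through the following lemma, which is proved in the appendix.

**Lemma 2.** *There is a number $L$ with $1\le L\le e^{C\ell}$ such that, for all $a\in\mathcal S_n$ and $v\in\Gamma(\mathcal P_n/\bar a)$,*
$$\|v\|_\infty\le\sum_{j\ge0}\|Z^jv\|\le L\|v\|.\tag{11}$$
*Moreover, the nodes of $a_+$ satisfy $|\lambda_j|\le1-\delta$, where $\delta=(12L)^{-2}$.*

The size of a step is measured by
$$g_a=-\log\bar a,\qquad\psi=g_{a_+}-g_a,\qquad y=\|\psi\|_\infty,$$
where $g_a(0)=0$. Thus $e^\psi=\bar a/\bar a_+$. Let $s_1(a)\ge\cdots\ge s_n(a)$ be the singular values of $\Gamma$ restricted to $U_a$, and let $\tau(a)$ be the norm of $\Gamma$ restricted to $U_a^\perp$.

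**Lemma 3.** *For every $a\in\mathcal S_n$,*
$$\mu\le\sigma e^y,\qquad\|W-W_+\|\le\mu e^y,\qquad\|W-W_+\|_\infty\le L\mu e^y,\tag{12}$$
$$J(a_+)\le\|W-W_+\|\le2J(a),\qquad\|W-W_+\|_\infty\le e^{C\ell}J(a),\tag{13}$$
$$s_n(a_+)\ge\mu e^{-y},\qquad\tau(a_+)\le L\mu e^y.\tag{14}$$

*Proof.* By (8), $\|\Gamma f\|\ge\mu\|e^\psi f\|\ge\mu e^{-y}\|f\|$ on the $(n+1)$-dimensional space $\mathcal P_n/\bar a$. This gives $\mu\le\sigma e^y$. The rest of (12) follows from (7) and (11).

The first inequality in (13) holds by the definition of $J$. Taking $q=a^\#$ in (8) gives
$$\|\Gamma_+\bar\Theta_a\|\le J(a),\qquad\mu\|a/a_+\|\le J(a).$$
Since $W-W_+\perp\mathcal K_a$, formula (6) with $\alpha=a$ yields $\|W-W_+\|=\|(\Gamma-\Gamma_+)\bar\Theta_a\|\le2J(a)$. Also $a/a_+\in\mathcal K_{a_+}$ and $\kappa_{a_+}\le2n/\delta$, so
$$\|W-W_+\|_\infty\le L\mu\|a/a_+\|_\infty\le L\sqrt{1+2n/\delta}\;J(a).$$

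For $f\in U_{a_+}$, (8) and (5) give $\mu\|f\|\le\|\Gamma(e^{-\psi}f)\|\le e^y\|\Gamma f\|$. Finally, put $v=\Gamma\bar\Theta_{a_+}$. For $f\in H_2$,
$$\|\Gamma(\bar\Theta_{a_+}f)\|\le\sum_j|f_j|\,\|Z^jv\|\le LJ(a_+)\|f\|\le L\mu e^y\|f\|.\qquad∎$$

At a fixed point $y=0$, and (12) contains the bound of Regalia and Mboup.

## III. THE GLOBAL ERROR BOUNDS

By (12), a small step produces a good model. We will show that large steps cannot continue for long, because they decrease the nonnegative function
$$\Delta(a)=\sum_{j=1}^n\log\frac{\sigma_j^2}{s_j(a)^2}.$$

### A. The change of the determinant

We use the Dirichlet inner product $\langle f,g\rangle_D=\sum_{i\ge1}if_i\overline{g_i}$.

The product $\prod_js_j(a)^2$ is a quotient of two Gram determinants: that of the functions $\Gamma(z^i/\bar a)$, $0\le i<n$, divided by that of the functions $z^i/\bar a$. By Cauchy's determinant formula, and by continuity for repeated nodes, the latter equals
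$$\prod_{i,j}(1-p_i\bar p_j)^{-1}=\exp\|g_a\|_D^2.$$

Put $X=\psi(Z)$, let $P$ be the orthogonal projection onto $V_a$, and define
$$F(t)=\log\det\big(Pe^{tX^*}e^{tX}|_{V_a}\big).$$
By (5), $\Gamma(z^i/\bar a_+)=e^X\Gamma(z^i/\bar a)$. Therefore
$$\begin{aligned}\Delta(a)-\Delta(a_+)&=F(1)-\|g_{a_+}\|_D^2+\|g_a\|_D^2\\&=F(1)-2\operatorname{Re}\langle\psi,g_{a_+}\rangle_D+\|\psi\|_D^2.\end{aligned}$$
Here $F(0)=0$ and $F'(0)=2\operatorname{Re}\operatorname{tr}(PXP)$. The Taylor series of $g_{a_+}$ gives
$$\langle\psi,g_{a_+}\rangle_D=\sum_j\psi(\lambda_j)=\operatorname{tr}\psi(T).$$
With the linear functional
$$\mathcal E(f)=\operatorname{tr}(Pf(Z)P)-\operatorname{tr}f(T),$$
we obtain the exact formula
$$\Delta(a)-\Delta(a_+)=\|\psi\|_D^2+2\operatorname{Re}\mathcal E(\psi)+\int_0^1(1-t)F''(t)\,dt.\tag{15}$$
The last term can cancel at most half of the first, whatever the system and the number of outputs.

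**Lemma 4.** *For all real $t$, $F''(t)\ge-\|\psi\|_D^2$.*

*Proof.* In this proof $P$ is the projection onto $V=e^{tX}V_a$, and $Q$ is the projection onto $H_2^m\ominus V$. Write $\|\cdot\|_{\rm F}$ for the Hilbert–Schmidt norm. Differentiation gives $F'=\operatorname{tr}P(X+X^*)$ and $P'=QXP+PX^*Q$. Hence
$$\begin{aligned}F''&=2\|QXP\|_{\rm F}^2+2\operatorname{Re}\operatorname{tr}(PXQXP)\\&=\|Q(X+X^*)P\|_{\rm F}^2+\|XP\|_{\rm F}^2-\|X^*P\|_{\rm F}^2.\end{aligned}$$

Regard $P$ and $Q$ as projections in $L_2^m$, and set $\Pi=P+Q$ and $\Pi_-=I-\Pi$. Let $\mathcal M$ be multiplication by $\varphi(x)=2\operatorname{Re}\psi(\bar x)$. For $v\in H_2^m$ we have $Xv=\Pi(\psi(\bar x)v)$ and $X^*v=\overline{\psi(\bar x)}\,v$. It follows that $\|X^*v\|^2-\|Xv\|^2=\|\Pi_-\mathcal Mv\|^2$, and so
$$F''=\|Q\mathcal MP\|_{\rm F}^2-\|\Pi_-\mathcal MP\|_{\rm F}^2=\tfrac12\|[Q,\mathcal M]\|_{\rm F}^2-\tfrac12\|[\Pi,\mathcal M]\|_{\rm F}^2.$$

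Let $K(x,x')$ be the matrix reproducing kernel of $V$, and put
$$\gamma=1-x\bar x',\qquad N(x,x')=I-\gamma K(x,x').$$
The commutator $[\Pi,\mathcal M]$ has integral kernel $\gamma^{-1}(\varphi(x')-\varphi(x))I$. The kernel of $[Q,\mathcal M]$ is the same with $N$ in place of $I$. Thus
$$F''=\frac12\iint\frac{|\varphi(x)-\varphi(x')|^2}{|x-x'|^2}\big(\|N(x,x')\|_{\rm F}^2-m\big).$$
By Douglas' formula, the double integral of the quotient alone is $\sum_i|i||\hat\varphi_i|^2=2\|\psi\|_D^2$. It remains to show that $\|N\|_{\rm F}^2\ge m-1$ almost everywhere, which is trivial for $m=1$.

The space $V$ is a Krylov space of $Z$. On $V$ we can therefore write $Zv=T_tv+u\,\beta v$, where $T_t=PZ|_V$, $u\in H_2^m\ominus V$ is a unit vector and $\beta$ is a linear functional. Let $\mathcal C_xv=v(x)$. Then $T_t^*T_t+\mathcal C_0^*\mathcal C_0+\beta^*\beta=I$. For almost every $x$ on the circle, define
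$$R_x=(I-xT_t)^{-1},\qquad O_x=\begin{bmatrix}\mathcal C_0\\\beta\end{bmatrix}R_x,\qquad u_x=x\,u(x).$$
The identity $v(x)=v(0)+x(Zv)(x)$ gives $\mathcal C_x=[\,I\ \ u_x]\,O_x$.

We have $O_x^*O_x=R_x+R_x^*-I$ and $O_x=O_{x'}((1-\bar\gamma)I+\bar\gamma R_x)$. Hence the matrix $\mathcal U=I-\gamma O_xO_{x'}^*$ satisfies
$$\mathcal U^*\mathcal U-I=(|\gamma|^2-\gamma-\bar\gamma)\,O_{x'}O_{x'}^*=0.$$
Since $K=\mathcal C_x\mathcal C_{x'}^*$,
$$N=[\,I\ \ u_x]\;\mathcal U\begin{bmatrix}I\\u_{x'}^*\end{bmatrix}-u_xu_{x'}^*.$$
For $\xi\in\mathbb C^m$, put $\xi_0=u_{x'}^*\xi$ and $(\eta,\eta_0)=\mathcal U(\xi,\xi_0)$. Then $N\xi=\eta+u_x(\eta_0-\xi_0)$. The single linear condition $\eta_0=\xi_0$ implies $|N\xi|=|\eta|=|\xi|$. So $N$ is isometric on a subspace of dimension $m-1$. ∎

### B. The error in the gradient

We now bound $\mathcal E(\psi)$. Comparing these two traces is a familiar device for orthogonal polynomials [17]. We need an estimate in terms of
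$$\nu(a)=\sum_{j=1}^n\min\{1,\tau(a)/\sigma_j\}\le n,$$
which roughly counts the leading singular directions not yet captured by $U_a$.

For the rest of this subsection, assume that the nodes of $a$ also have modulus at most $1-\delta$. Then $|\psi_i|\le2n(1-\delta)^i/i$. Summing these bounds gives the first inequality below. Using the Cauchy–Schwarz inequality for $i\le\lceil2n/\delta\rceil$ instead gives the second:
$$y\le Cn\ell,\qquad y\le C\sqrt\ell\,\|\psi\|_D+1.\tag{16}$$

**Lemma 5.** *Under this assumption, $|\mathcal E(\psi)|\le C\ell\,(\nu(a)+\nu(a_+))+1$.*

*Proof.* For $|x|<1$, we have on $V_a$
$$P(I-xZ)^{-1}-(I-xT)^{-1}=xP(I-xZ)^{-1}(Z-T)(I-xT)^{-1}.$$
The right side has rank at most one. The left side has norm at most $2|x|/(1-|x|)$, since $Z$ and $T$ are contractions. The same bound therefore holds for its trace, which is $\mathcal E((1-xz)^{-1})$. Since $\mathcal E(1)=0$ and
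$$-\log(1-xz)=\int_0^1\big((1-txz)^{-1}-1\big)\frac{dt}t,$$
it follows that
$$|\mathcal E(\log(1-xz))|\le2\log\frac1{1-|x|}.\tag{17}$$

Let $\varrho=1-\delta/(4n^2)$ and $\psi_\varrho(z)=\psi(\varrho z)$. The function (10) is a sum of Poisson kernels, so
$$\psi_\varrho(z)=-\int\log(1-\varrho\bar xz)\,\big(\kappa_{a_+}(x)-\kappa_a(x)\big).$$
By (17), $|\mathcal E(\psi_\varrho)|\le C\ell\,\|\kappa_{a_+}-\kappa_a\|_{L_1}$. Since $|\mathcal E(z^i)|\le2n$,
$$|\mathcal E(\psi-\psi_\varrho)|\le2n(1-\varrho)\sum_ii|\psi_i|\le1.$$

To estimate the $L_1$ norm, let $\phi_1,\dots,\phi_n$ be orthonormal right singular vectors of $\Gamma$ for $\sigma_1,\dots,\sigma_n$. Put $\kappa=\sum_j|\phi_j|^2$, and let $\tilde\phi_j$ be the projection of $\phi_j$ onto $U_a$. The vector $\sigma_j\phi_j$ is the image of a unit vector under $\Gamma^*$, so
$$\|\phi_j-\tilde\phi_j\|\le\min\{1,\tau(a)/\sigma_j\}.$$
Bessel's inequality, applied to the reproducing kernel of $U_a$, gives $\sum_j|\tilde\phi_j|^2\le\kappa_a$ pointwise. Therefore
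$$\int(\kappa-\kappa_a)^+\le\sum_j\int\big||\phi_j|^2-|\tilde\phi_j|^2\big|\le2\nu(a).$$
Both $\kappa$ and $\kappa_a$ have integral $n$, so $\|\kappa-\kappa_a\|_{L_1}\le4\nu(a)$. The same argument applies to $a_+$. ∎

### C. Summing over the steps

The next lemma shows that a small step ends close to the global minimum of $\Delta$. It plays the role of the Polyak–Łojasiewicz inequality in the analysis of gradient methods.

**Lemma 6.** *For every $a\in\mathcal S_n$, $\Delta(a_+)\le C(y+\ell)\,\nu(a_+)$.*

*Proof.* Write $s_j=s_j(a_+)$ and $\tau=\tau(a_+)$. Split $\Gamma\Gamma^*$ according to $U_{a_+}\oplus U_{a_+}^\perp$. Weyl's inequality gives $\sigma_j^2\le s_j^2+\tau^2$.

If $\sigma_j\ge2\tau$, then $s_j^2\ge3\sigma_j^2/4$, and
$$\log(\sigma_j^2/s_j^2)\le\tau^2/s_j^2\le\tau/\sigma_j.$$
Otherwise the index $j$ contributes at least $1/2$ to $\nu(a_+)$, while (14) gives
$$\log(\sigma_j^2/s_j^2)\le\log(1+L^2e^{4y})\le C(y+\ell).\qquad∎$$

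We describe the singular values above $\sigma$ by two numbers $r$ and $\theta$ such that
$$\#\{j\le n:\sigma_j\le e^t\sigma\}\le r+\theta t\qquad\text{for all }t\ge0.\tag{18}$$
This always holds with $(r,\theta)=(n,0)$. Put $\Omega=\ell\sqrt r+\theta\ell^2$.

**Lemma 7.** *There is an absolute constant $C_0\ge1$ with the following property. Suppose that (18) holds, either with $(r,\theta)=(n,0)$ or with $r,\theta\ge1$. If*
$$Y\ge C_0\Omega\quad\text{and}\quad k\ge C_0(1+\ell r/Y+\theta\ell^2),$$
*then $\|W-W_k\|_\infty\le\sigma e^{C_0Y}$.*

*Proof.* For $k\ge2$, let $\psi_k=g_{a_k}-g_{a_{k-1}}$ and $\omega_k=\|\psi_k\|_\infty+\ell$. By Lemma 2, both (16) and Lemma 5 apply to this step. In particular,
$$\omega_k\le Cn\ell,\qquad\|\psi_k\|_D^2\ge c\,\omega_k^2/\ell-C\ell.$$
By (12) and (14), $\tau(a_k)\le\sigma e^{C\omega_k}$. Hence (18) gives
$$\nu(a_k)=\int_0^\infty e^{-t}\,\#\{j\le n:\sigma_j\le e^t\tau(a_k)\}\,dt\le C(r+\theta\omega_k).$$
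Insert these estimates and Lemmas 4 and 5 in (15). For $k\ge3$,
$$\Delta(a_{k-1})-\Delta(a_k)\ge c\,\omega_k^2/\ell-C_1\ell\,(r+\theta\omega_{k-1}+\theta\omega_k),$$
with an absolute constant $C_1$.

Define $E_k=\Delta(a_k)+C_1\ell\theta\omega_k$. Completing the square gives the first inequality below, and Lemma 6 gives the second:
$$E_{k-1}-E_k\ge\frac c\ell\,(\omega_k^2-C\Omega^2),\qquad0\le E_k\le C\omega_k(r+\theta\omega_k).\tag{19}$$

Consider a run of consecutive indices $k\ge3$ with $\omega_k>Y$. If $C_0$ is large enough, then $E_{k-1}-E_k\ge c\,\omega_k^2/\ell$ throughout the run. So at most $1+C\ell r/Y$ indices of the run have $E_k<rY$.

For the other indices, (19) gives $\omega_k^{-2}\le C(r^2/E_k^2+\theta/E_k)$. Thus, for $S=2^irY$ with $i\ge0$, the number of indices in the run with $S\le E_k<2S$ is at most
$$1+C\ell\,(r^2/S+\theta).$$
The number of values of $i$ that occur is bounded as follows.

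- If $(r,\theta)=(n,0)$, then $E_k/(rY)\le C\ell r/Y$, so there are at most $C(1+\ell r/Y)$ values.
- If $r,\theta\ge1$, then $E_k/(rY)\le Cn^2$, so there are at most $C\ell$ values.

Summing over $i$, we find that every run has length at most an integer
$$k_*\le C(1+\ell r/Y+\theta\ell^2)\le CY.$$

Now let $k\ge k_*+3$. Some index $j$ with $k-k_*\le j\le k$ has $\omega_j\le Y$. If $j=k$, then (12) gives $\|W-W_k\|_\infty\le L\sigma e^{2Y}$. If $j<k$, then $J(a_j)\le\sigma e^{2Y}$, and (13) gives
$$\|W-W_k\|_\infty\le e^{C\ell}\,2^{k_*}\sigma e^{2Y}.$$
Both bounds are at most $\sigma e^{CY}$. ∎

**Theorem 8.** *Let $W$ satisfy (1), let $\sigma_{n+1}>0$, and let $\ell$ be given by (2). For every $a_0\in\mathcal S_n$, the iterates (4) are well defined and stable. For all $k\ge2$,*
$$\|W-W_k\|_\infty\le\sigma_{n+1}\exp\Big(C\ell\Big(\sqrt n+\frac nk\Big)\Big).$$

*Proof.* The first statement follows from Lemma 1. For $k\ge2C_0$, apply Lemma 7 with $(r,\theta)=(n,0)$ and $Y=C_0\ell(\sqrt n+2n/k)$. For $2\le k<2C_0$, (12) and (16) give the bound $\sigma e^{Cn\ell}$, which suffices. ∎

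**Theorem 9.** *Suppose in addition that (18) holds with $r,\theta\ge1$. Then, for every $a_0\in\mathcal S_n$ and all $k\ge C(\sqrt r+\theta\ell^2)$,*
$$\|W-W_k\|_\infty\le\sigma_{n+1}\exp\big(C(\ell\sqrt r+\theta\ell^2)\big).$$

*Proof.* Apply Lemma 7 with $Y=C_0\Omega$. ∎

**Corollary 10.** *Fix a nonrational $W$ that satisfies (1). Let $W_{n,k}$ be the $k$th iterate at degree $n$, with arbitrary initial points for each $n$.*

1. *If $k_n/\log n\to\infty$, then*
$$\lim_{n\to\infty}\frac{\log\|W-W_{n,k_n}\|_\infty}{\log\sigma_{n+1}}=1.$$
2. *For infinitely many $n$, Theorem 9 applies with $r=1$ and $\theta=2/(1-\rho)$.*
3. *If $\log\sigma_j=-\gamma j+O(\log j)$ for some $\gamma>0$, there is a constant $C_W$ such that, for $n\ge2$ and all $k\ge C_W\log^2n$,*
$$\|W-W_{n,k}\|_\infty\le\sigma_{n+1}\exp(C_W\log^2n).$$

*Proof.* 1) Let $d_n=\log(M/\sigma_{n+1})$. Then $d_n\ge(1-\rho)n$ and $\ell\le\log d_n+O(1)$. Hence $\ell/d_n=O(n^{-1}\log n)$, and the exponent in Theorem 8 is $o(d_n)$. The error is also at least $\sigma_{n+1}$.

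2) The positive sequence $\sigma_j\rho^{-j/2}$ tends to zero, so it attains a new minimum at infinitely many indices $j=n+1$. At such an index, $\sigma_{n+1-i}\ge\sigma_{n+1}e^{i(1-\rho)/2}$ for $1\le i\le n$. This gives (18).

3) Here $\ell=O(\log n)$, and (18) holds with $r=O(\log n)$ and $\theta=\max\{1,1/\gamma\}$. ∎

## IV. MODEL REDUCTION EXAMPLE

The following example shows that the points must be moved. With all points at the origin, the interpolant can lose a factor exponential in $n$. Let
$$a_*=(1-z/2)^n,\qquad\Theta=a_*^\#/a_*,\qquad W=\Theta\,(1+\epsilon z^{n+1}),\qquad\epsilon=\frac{3^{-n}}{2\sqrt{3n}}.$$
The Hankel operator $\Gamma_\Theta$ of $\Theta$ is isometric on $U_{a_*}$ and vanishes on $\Theta H_2$. Hence $\sigma_n\ge1-\epsilon$ and $\sigma_{n+1}\le\epsilon$. Since $\|\Gamma(\Theta q)\|=\epsilon\|q\|$ for $q\in\mathcal P_n$, in fact $\sigma_{n+1}=\epsilon$.

Start from $a_0=1$. For $\alpha\in\mathcal P_n$ we have $\alpha\Theta\perp z^{n+1}\alpha\Theta$, so (6) gives
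$$\|\Gamma q\|^2=\|\Gamma_\Theta q\|^2+\epsilon^2\|q\|^2,\qquad q\in\mathcal P_n.$$
Comparison with $q=a_*^\#$ shows that the first step has $\mu\le\epsilon(3/2)^n$. By (5),
$$\|(a_1^\#-a_*^\#)/a_*\|\le2^n\|\Gamma_\Theta a_1^\#\|\le3^n\epsilon.$$
Since $\kappa_{a_*}\le3n$, it follows that $1/2\le|a_1/a_*|\le3/2$ on the circle.

We also have
$$\mu\ge\epsilon\|a_1\|,\qquad\|a_*\|\ge\frac{(3/2)^n}{\sqrt{n+1}},\qquad\|1/a_*\|\ge\frac{2^n}{\sqrt{3n}}.$$
Formula (9) with $f=1$ now yields
$$\|W\|^2-\|W_1\|^2=\mu^2\|1/a_1\|^2\ge\frac1{324\,n^2(n+1)}.$$
As $\|W\|+\|W_1\|\le3$, we conclude that
$$\|W-W_1\|_\infty\ge\frac1{2000\,n^3},$$
although the optimal error is less than $3^{-n}$.

On the other hand, Cauchy's estimates give (1) with $\rho=2/3$ and $M=C^n$, so $\ell\le C\log(3n)$. Since $\sigma_n/\sigma_{n+1}\ge e^n$, condition (18) holds with $r=\theta=1$. By Theorem 9,
$$\|W-W_k\|_\infty\le3^{-n}e^{C\log^2(3n)}\qquad\text{for all }k\ge C\log^2(3n).$$

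## V. USEFUL FORMULAS FOR THE USER

### A. For computing a step

Let $m=1$, and let $G$ be the filter of Section II-A. The data are the state covariance $\Sigma=\langle GW,GW\rangle$ and the state-Markov vector $H=\langle G,W\rangle$. As in [4], solve
$$\mathcal G=A\mathcal GA^*+BB^*,\qquad\mathcal H=A\mathcal HA^*+HB^*.$$
Then $\mathcal G=\langle G,G\rangle$ and $\mathcal H=\langle G,WG\rangle$.

For a row vector $\xi$, the projection of $\xi GW$ onto $\mathcal K_a$ is $\eta G$, where $\eta^*=\mathcal G^{-1}\mathcal H\xi^*$. The squared residual is $\xi\mathcal D\xi^*$, where
$$\mathcal D=\Sigma-\mathcal H^*\mathcal G^{-1}\mathcal H$$
is the pencil of [4] at unit input variance. Minimizing subject to $\xi B=1$ gives
$$\mu^2=\frac1{B^*\mathcal D^{-1}B},\qquad\xi=\mu^2B^*\mathcal D^{-1},\qquad a_+=a\,\xi G,\qquad W_+=\frac{\eta G}{\xi G}.$$
The determinant used in Section III can be computed from the same data:
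$$\prod_{j=1}^ns_j(a)^2=\frac{\det\mathcal D}{\mu^2\det\mathcal G}.$$

### B. For multivariable and continuous-time systems

With several outputs, $\mathcal D$ is the sum of the matrices of the individual outputs. A transfer matrix with several inputs can be stacked into one column, as is done in vector fitting. The theorems then compare $W_k$ with the best model having a common scalar denominator of degree at most $n$.

A continuous-time system can first be transformed by a bilinear map, as in the example of [4]. This preserves the degree, the $H_\infty$ norm and the Hankel singular values. The bounds apply whenever the transformed system satisfies (1), and in particular to stable proper rational systems of degree greater than $n$.

## VI. CONCLUSIONS AND FUTURE WORK

For exponentially stable systems, exact data and a flat frequency weight, feeding back the poles is a choice of interpolation points with a global guarantee. It requires no good initial guess, no damping and no increase of the degree.

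Theorem 8 is informative when $\sigma_{n+1}/\sigma_1$ is small compared with $e^{-C\ell\sqrt n}$. We do not know whether its factor can be replaced by $e^{C\ell}$ for large $k$, and the absolute constants have not been optimized. Noisy or finitely sampled data, general frequency weights, and the maximal-variance normalization of [4] are not covered by the proofs.

## APPENDIX

We prove Lemma 2. The first inequality in (11) holds because the $j$th Taylor coefficient of $v$ has modulus at most $\|Z^jv\|$.

We begin with a lower bound for $\Gamma$ on polynomials. Let $d=\lceil\log(2M/\sigma)/(1-\rho)\rceil$. By (1), the norm of $\Gamma$ on $z^dH_2$ is at most $M\rho^d\le\sigma/2$.

The Mahler measure $\mathsf M$ of a polynomial is multiplicative, and it satisfies $\mathsf M(g)\le\|g\|\le\|g\|_\infty\le2^{\deg g}\mathsf M(g)$. For nonzero $q\in\mathcal P_n$ and $g\in\mathcal P_{d-1}$, (5) therefore gives
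$$\|\Gamma(qg)\|\le\|g\|_\infty\|\Gamma q\|\le2^{d+n}\frac{\|\Gamma q\|}{\|q\|}\,\|qg\|.$$
The subspace $q\mathcal P_{d-1}\oplus z^{d+n}H_2$ has codimension $n$ in $H_2$. By the minimax principle,
$$\sigma\le2^{d+n}\|\Gamma q\|/\|q\|+\sigma/2.$$

Now let $v=\Gamma(q/\bar a)$. Since $\|\bar a\|_\infty\le2^n$, we have $\|\Gamma q\|\le2^n\|v\|$, and so
$$\|q\|\le2^{d+2n+1}\|v\|/\sigma.$$
The Taylor coefficients of $1/\bar a$ are dominated by those of $(1-z)^{-n}$. With $f=q/\bar a$, (1) gives
$$\|Z^jv\|\le\sum_i|f_i|\,M\rho^{i+j}\le M\rho^j\sqrt{n+1}\,(1-\rho)^{-n}\|q\|\le M_*\rho^j\|v\|,$$
where
$$M_*=(M/\sigma)\sqrt{n+1}\,(1-\rho)^{-n}\,2^{d+2n+1}.$$
By (2), $\log M_*\le Ce^\ell$. Since also $\|Z^jv\|\le\|v\|$, (11) holds with
$$L=\frac{2+\log M_*}{1-\rho}\le Ce^{2\ell}.$$

It remains to bound the nodes. Let $\lambda$ be a zero of $q_+$, and put $t=1-|\lambda|$. Let $v\in V_a$ be the unit vector in the direction of $\Gamma\big(q_+/((z-\lambda)\bar a)\big)$. Then $Zv-\lambda v$ is a multiple of $\varepsilon$, and hence is orthogonal to $v$. Thus
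$$\|Zv-\lambda v\|^2\le1-|\lambda|^2\le2t,$$
and telescoping gives
$$\|Z^jv\|\ge|\lambda|^j-j\sqrt{2t}\ge1-3j\sqrt t.$$
The sequence $\|Z^jv\|$ is nonincreasing, so (11) gives $\|Z^jv\|\le1/2$ for $j=\lfloor2L\rfloor$. Therefore $t\ge(12L)^{-2}$. ∎

## REFERENCES

[1] C. T. Mullis and R. A. Roberts, "The use of second-order information in the approximation of discrete-time linear systems," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 24, 1976.

[2] Y. Inouye, "Approximation of multivariable linear systems with impulse response and autocorrelation sequences," *Automatica*, vol. 19, 1983.

[3] A. M. King, U. B. Desai and R. E. Skelton, "A generalized approach to q-Markov covariance equivalent realizations for discrete systems," *Automatica*, vol. 24, 1988.

[4] P. Enqvist, "Generalizing the Markov and covariance interpolation problem using input-to-state filters," arXiv:1104.1389.

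[5] K. Steiglitz and L. E. McBride, "A technique for the identification of linear systems," *IEEE Trans. Automat. Control*, vol. 10, 1965.

[6] C. K. Sanathanan and J. Koerner, "Transfer function synthesis as a ratio of two complex polynomials," *IEEE Trans. Automat. Control*, vol. 8, 1963.

[7] B. Gustavsen and A. Semlyen, "Rational approximation of frequency domain responses by vector fitting," *IEEE Trans. Power Delivery*, vol. 14, 1999.

[8] P. Stoica and T. Söderström, "The Steiglitz-McBride identification algorithm revisited: convergence analysis and accuracy aspects," *IEEE Trans. Automat. Control*, vol. 26, 1981.

[9] P. A. Regalia and M. Mboup, "Undermodeled adaptive filtering: an a priori error bound for the Steiglitz-McBride method," *IEEE Trans. Circuits Syst. II*, vol. 43, 1996.

[10] P. A. Regalia, M. Mboup and M. Ashari, "On the existence of stationary points for the Steiglitz-McBride algorithm," *IEEE Trans. Automat. Control*, vol. 42, 1997.

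[11] M. Mboup et al., "A multivariable Steiglitz-McBride method: stationary points and a priori error bound," *Int. J. Control*, vol. 68, pp. 125–153, 1997.

[12] S. Lefteriu and A. C. Antoulas, "On the convergence of the vector-fitting algorithm," *IEEE Trans. Microwave Theory Tech.*, vol. 61, 2013.

[13] Z. Drmač, S. Gugercin and C. Beattie, "Quadrature-based vector fitting: implications for $H_2$ system approximation," arXiv:1403.4655.

[14] "Scalar $H_\infty$ rational approximation is NP-hard," arXiv:2612.46146.

[15] K. Glover, "All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds," *Int. J. Control*, vol. 39, 1984.

[16] S. Gugercin, "An iterative SVD-Krylov based method for model reduction of large-scale dynamical systems," *Linear Algebra Appl.*, vol. 428, 2008.

[17] B. Simon, "Weak convergence of CD kernels and applications," *Duke Math. J.*, vol. 146, 2009.
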